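# Heavy-Tailed Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbola $1/(1+\kappa t)$ is the standard model of time-inconsistent preferences. It is not summable, so the usual existence theorems for sub-game perfect policies do not cover it. We settle existence in finite Markov decision processes (MDPs) for all non-increasing, non-constant discount functions, comparing infinite utilities through their partial sums. Every finite MDP has an exact deterministic equilibrium if and only if the discount function tends to zero. If it tends to zero and is not summable, then some equilibrium even has bounded regret in undiscounted reward, which no summable function can guarantee. For each such function, however, some finite MDP has no exact stationary equilibrium, even a randomised one, and an environment with four hidden states has no equilibrium at all. The positive results rest on an exact existence theorem for upper semicontinuous utilities.

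**Contents.** 1 Introduction · 2 Notation and Problem Setup · 3 Examples · 4 Theorems · 5 Game Theoretic Approach · 6 Discussion · A Technical Proofs · B Table of Notation

## 1 Introduction

An agent that expects its preferences to change should choose each action in the light of what its later selves will do. Can all the selves do this at once? Following Strotz [Str55], we treat the selves as players of a game and ask for a sub-game perfect equilibrium.

The main reason to ask is hyperbolic discounting, which weights a reward at delay $t$ by $1/(1+\kappa t)$. This function is widely fitted to experimental data [Maz87] and is used in reinforcement learning [FGB+19]. Its sum diverges, so an agent receiving a small reward forever has infinite utility.

Existence theorems avoid this case. Lattimore and Hutter [LH11] treat general environments and age-dependent discounting, but for non-summable weights they require expected rewards to die out. Later results assume quasi-hyperbolic discounting [JN21], geometric discounting with a changing rate [GHM+23], or summability [BHWZ23, CW26]. Others keep utilities finite through termination [SA24] or stable dynamics [CLW26]. To our knowledge it was not known whether a hyperbolic agent has an equilibrium in every finite MDP.

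We show that it does, and identify exactly which non-increasing, non-constant discount functions $d$ share this property. The table records what can be guaranteed in every finite MDP. The first two entries of the first row were known [LH11, BHWZ23].

| Discount function | Deterministic equilibrium | Stationary randomised equilibrium | Equilibrium with bounded regret |
|---|---|---|---|
| $\sum d_t<\infty$ | yes | yes | no |
| $\sum d_t=\infty$ and $d_t\to0$ | **yes** | **no** | **yes** |
| $\lim d_t>0$ | no | no | no |

The last column concerns the damage done by time-inconsistency. In a finite MDP a hyperbolic agent need suffer no long-run damage. It has a policy that none of its selves wishes to abandon, and whose expected reward over the first $T$ steps is within a constant of the best possible for every $T$.

The standard proofs of existence do not reach the middle row. A fixed point argument over stationary policies cannot work, because there may be no stationary equilibrium. Taking limits of finite-horizon equilibria needs continuity, which fails. Indeed, we show that the existence theorem of [LH11] is false as stated for non-summable weights.

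Our proof measures rewards against the optimal average reward, an idea going back to Ramsey [Ram28]. This makes utility upper semicontinuous, with $-\infty$ as a possible value. We then repeatedly discard plans that cannot be enforced. Enforcement by punishment plans is due to Abreu [Abr88], and transfinite elimination is used by Flesch et al. [FKM+10]. Purves and Sudderth [PS11] obtain approximate equilibria for bounded upper semicontinuous payoffs. Closest to our argument is the work of Cingiz, Flesch, Herings and Predtetchinski on players who move only once [CFHP16, CFHP20], which includes exact equilibria for stopping games with upper semicontinuous payoffs. The version proved here combines exact equilibrium with chance moves, utilities unbounded below, and a stationary equilibrium path.

Section 2 fixes notation. Section 3 gives examples, including those with no equilibrium. Section 4 contains the results for finite MDPs, and Section 5 the existence theorem behind them. Section 6 discusses the assumptions and what remains open.

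## 2 Notation and Problem Setup

**Definition 1 (Environment).** An *environment* consists of a finite or countable state set $\mathcal S$, a finite action set $\mathcal A$, rewards $r(s,a)\in[0,1]$, and transition probabilities $P(\cdot\mid s,a)$ with finite support. It is a *finite MDP* if $\mathcal S$ is finite.

Taking histories as states gives all the environments of [LH11]. We write $P_af(s):=\sum_{s'}P(s'\mid s,a)f(s')$.

A *history* is a sequence $h=s_0a_0\cdots a_{k-1}s_k$ whose transitions have positive probability. A *policy* assigns a distribution over actions to every history. It is *deterministic* if it always assigns a single action, and *stationary* if it depends only on the last state. Stationary deterministic policies are written $\sigma\in\mathcal A^{\mathcal S}$.

**Definition 2 (Plan).** A *plan* at $s$ is the tree of actions and states generated from $s$ by a deterministic policy. It consists of a first action $a$ and, for each $s'$ with $P(s'\mid s,a)>0$, a plan at $s'$ called an *immediate subplan*. The *subplans* of $x$ are $x$ itself, its immediate subplans, their immediate subplans, and so on.

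Unlike a policy, a plan does not say what follows a deviation. A sequence of plans converges if, for every $n$, its members eventually agree with the limit for the first $n$ steps. The expected reward at delay $t\ge0$ is written $R_t(x)$ and is continuous in $x$. The plan generated by $\sigma$ at $s$ is $x^\sigma_s$. The map $\sigma\mapsto x^\sigma_s$ is continuous on the compact product space $\mathcal A^{\mathcal S}$.

**Definition 3 (Discount Function).** A *discount function* is a sequence $1=d_0\ge d_1\ge\cdots\ge0$. It is *heavy-tailed* if $d_t\to0$ and $\sum_td_t=\infty$.

Every self gives weight $d_t$ to the reward at delay $t$. In the language of [LH11], the discount matrix is sliding.

Let $\pi_h$ denote the continuation of $\pi$ after $h$. Let $\pi_{h,a}$ denote the continuation that takes action $a$ at $h$ and follows $\pi$ afterwards. Both have expected rewards $R_t$, and both are plans when $\pi$ is deterministic.

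**Definition 4 (Equilibrium).** A policy $\pi$ is a (sub-game perfect) *equilibrium* if $\limsup_T\Delta_T(h,a)\le0$ for all $h$ and $a$, where
$$\Delta_T(h,a):=\sum_{t=0}^Td_t\,\big[R_t(\pi_{h,a})-R_t(\pi_h)\big].$$
It is an *$\epsilon$-equilibrium* if the same holds with $\epsilon$ in place of $0$.

This is the catching-up form of the overtaking criterion [Gal67]. When utilities are finite it agrees with [LH11, Definition 17]. For every deviation used in our proofs, $\Delta_T$ converges in $[-\infty,\infty]$. All results therefore also hold with $\liminf$ in place of $\limsup$.

An increasing affine change of rewards preserves equilibria, so examples may use any bounded real rewards. The *regret* of $\pi$ after $h$ is
$$\operatorname{Reg}_T(h):=\max_x\sum_{t<T}R_t(x)-\sum_{t<T}R_t(\pi_h),$$
where $x$ ranges over plans at the last state of $h$.

## 3 Examples

**Hyperbolic.** For $\kappa>0$, the function $d_t=(1+\kappa t)^{-\alpha}$ is heavy-tailed when $0<\alpha\le1$ and summable when $\alpha>1$. By *hyperbolic discounting* we mean $\alpha=1$.

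**A personal rule.** Let $d_t=1/(1+t)$ and divide time into rounds of two steps. In each round the agent either abstains, for rewards $(0,1)$, or indulges, for rewards $(3/4,0)$. If later play does not depend on the choice, then indulging is better by $1/4$. Always indulging is thus an equilibrium, with average reward $3/8$.

Now let the agent abstain, except that a lapse is followed by $N$ rounds of indulgence during which deviations are ignored. A lapse gains $1/4$ and loses
$$\sum_{n=1}^N\Big(\frac1{2n+2}-\frac3{4(2n+1)}\Big).$$
This sum diverges as $N\to\infty$. For large $N$ the rule is therefore an equilibrium, and it has the optimal average reward $1/2$.

The mechanism is familiar from Ainslie [Ain92] and from repeated games [Rub79]. It works here because a stationary equilibrium is available as a threat. In general there is none (Theorem 11).

**Postponement.** In a *stopping environment* the agent waits, with reward zero, until it chooses to stop. It makes no further choices. The following lemma is a form of Yablo's paradox [Yab93]; see [CFHP16] for a general study of such games.

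**Lemma 5.** *Suppose the self at time $k$ assigns a score $u^k(t)$ to stopping at time $t\ge k$, with $u^k(\infty)=0$ and $\frac12\le u^k(k)<u^k(t)$ for all finite $t>k$. Suppose it strictly prefers whichever of stopping and waiting has the larger expected score. Then there is no deterministic equilibrium. If the scores are uniformly bounded, there is no equilibrium at all.*

*Proof.* Let $p_k$ be the equilibrium probability of stopping after $k$ waits. If $\sum p_k=\infty$, then a wait is almost surely followed by a later stop. Every self strictly prefers to wait, so all $p_k=0$, a contradiction. If $\sum p_k<\infty$, then under either hypothesis the expected score of waiting tends to zero. Hence $p_k=1$ for large $k$, again a contradiction. ∎

**Proposition 6 (Non-existence).** *Let $d$ be a discount function.*

1. *If $d$ is not constant and $\lim d_t>0$, then some finite MDP has no equilibrium.*
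2. *If $d$ is not summable, then some partially observable environment with four hidden states has no equilibrium.*
3. *If $d$ is not summable, then some deterministic environment, in which every trajectory has only finitely many non-zero rewards, has no deterministic equilibrium.*

The environment in part 3 satisfies Assumption 7 of [LH11], and so contradicts Theorem 18 there. The continuity lemma of that paper needs the tail of the utility to vanish uniformly over policies. This holds for summable weights, for which the theorem is unaffected.

*Proof.* Each part applies Lemma 5.

1. Let $d_\infty:=\lim d_t$ and $B:=2/d_\infty$. Choose $i$ with $d_i>d_{i+1}$, and $L>i$ with $B(d_L-d_\infty)<d_i-d_{i+1}$. Let stopping give reward $-1$ at delay $i$, reward $B$ at delay $L$, and zero otherwise. Take the score to be the utility, $u^k(k+j)=Bd_{L+j}-d_{i+j}\in[1,B]$. For $j\ge1$,
$$u^k(k+j)-u^k(k)=(d_i-d_{i+j})-B(d_L-d_{L+j})>0.$$

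2. A crop starts ripe with probability $1/2$. If unripe, it ripens with probability $1/2$ at each wait. The agent observes nothing before stopping. Stopping leads to an absorbing state with reward $1$ if the crop is ripe, and to one with reward $0$ otherwise. Put $u^k(t)=1-2^{-t-1}$. Expected rewards converge to the expected score. As $d$ is not summable, a larger expected score is infinitely better.

3. Let stopping at time $t$ give reward $1$ for $L_t\ge1$ steps. Choose $L_t$ inductively so that $\sum_{i<L_t}d_{t+i}>L_k$ for all $k<t$. Taking utilities as scores gives $u^k(t)>L_k\ge u^k(k)\ge1$. ∎

## 4 Theorems

We begin with the two main results.

**Theorem 7 (Characterisation).** *For a non-constant discount function $d$, the following are equivalent.*

1. *Every finite MDP has a deterministic equilibrium.*
2. *Every finite MDP has an equilibrium, possibly randomised.*
3. *$d_t\to0$.*

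**Theorem 8 (Bounded Regret).** *If $d$ is heavy-tailed, then every finite MDP has a deterministic equilibrium $\pi$ with the following properties.*

1. *There is a $\sigma\in\mathcal A^{\mathcal S}$ such that $\pi_s=x^\sigma_s$ for every initial state $s$.*
2. *$\sup_T\operatorname{Reg}_T(s)<\infty$ for every initial state $s$.*
3. *$\operatorname{Reg}_T(h)=o(1/d_T)$ for every history $h$.*

The MDP need not be communicating, so it may contain traps and irreversible choices. By part 1, the agent needs memory only after a deviation. By part 3, a hyperbolic agent earns the optimal average reward from its current state after any finite number of deviations.

Part 2 fails for every summable $d$. Choose $L$ with $\sum_{t\ge L}d_t<1$, and offer a single choice between reward $1$ now and reward $1$ at every delay $t\ge L$. Every equilibrium takes the first option and has linear regret.

To prove the theorems we replace the divergent utility by one with the following property.

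**Definition 9 (Anchored Utility).** A function $U$ from plans to $[-\infty,\infty)$ is *anchored* by $\sigma^\circ\in\mathcal A^{\mathcal S}$ if both of the following hold.

- **(A1)** If a plan at $s$ begins with $\sigma^\circ(s)$ and its immediate subplans have finite utility, then it has finite utility.
- **(A2)** If $\sigma\in\mathcal A^{\mathcal S}$ and $U(x^\sigma_s)$ is finite at every $s$ with $\sigma(s)\ne\sigma^\circ(s)$, then $U(x^\sigma_s)$ is finite at every $s$.

Theorem 13 in Section 5 shows that an anchored, upper semicontinuous utility has an exact equilibrium with finite utilities and a stationary path.

Fix a finite MDP. By Blackwell's theorem [Bla62], some $\sigma^\circ\in\mathcal A^{\mathcal S}$ is optimal under geometric discounting for all rates $\gamma$ near $1$, and its value is $g/(1-\gamma)+b_0+o(1)$. Here $g$ is the optimal average reward. Substitution into the Bellman inequality gives $P_ag(s)\le g(s)$. Where equality holds, it also gives $r(s,a)+P_ab_0(s)\le g(s)+b_0(s)$. Hence for $b:=b_0+Mg$ with $M$ large,
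$$P_ag(s)\le g(s),\qquad c(s,a):=g(s)+b(s)-r(s,a)-P_ab(s)\ge0\tag{1}$$
for all $s$ and $a$. Both are equalities when $a=\sigma^\circ(s)$.

For a plan $x$ at $s$, with random trajectory $s_0a_0s_1\cdots$, define the *loss* at delay $t$ by
$$\ell_t(x):=\mathbb E\,c(s_t,a_t)+g(s)-\mathbb E\,g(s_t).$$
By (1), $\ell_t(x)\ge0$ and
$$R_t(x)-g(s)=\mathbb E\,[b(s_t)-b(s_{t+1})]-\ell_t(x).\tag{2}$$

**Lemma 10.** *Let $d$ be heavy-tailed. For every plan $x$ at $s$, the series*
$$U(x):=\sum_{t\ge0}d_t\,[R_t(x)-g(s)]$$
*converges in $[-\infty,\infty)$, and is finite exactly when $\sum_td_t\ell_t(x)<\infty$. The function $U$ is upper semicontinuous and anchored by $\sigma^\circ$. Moreover, every $\sigma$ satisfying the hypothesis of (A2) has $\sum_t\ell_t(x^\sigma_s)<\infty$ for all $s$.*

*Proof.* Multiply (2) by $d_t$ and sum by parts. The boundary term vanishes because $d_t\to0$, which leaves
$$U(x)=b(s)-\sum_{t\ge1}(d_{t-1}-d_t)\,\mathbb E\,b(s_t)-\sum_{t\ge0}d_t\ell_t(x).$$
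The first series converges uniformly in $x$, so it is continuous. The second has non-negative continuous terms, so it is lower semicontinuous. This proves the claims about convergence and semicontinuity.

For (A1), let $x$ begin with $a=\sigma^\circ(s)$ and have immediate subplans $x_{s'}$. Then $\ell_0(x)=0$ and $\ell_{t+1}(x)=\sum_{s'}P(s'\mid s,a)\ell_t(x_{s'})$. Since $d_{t+1}\le d_t$, the discounted loss of $x$ is finite whenever those of the $x_{s'}$ are.

Now let $\sigma$ satisfy the hypothesis of (A2). Suppose $P_{\sigma(s)}g(s)<g(s)$ for some $s$. Then $\sigma(s)\ne\sigma^\circ(s)$, and $\ell_t(x^\sigma_s)\ge g(s)-P_{\sigma(s)}g(s)$ for all $t\ge1$. This gives $U(x^\sigma_s)=-\infty$, contrary to the hypothesis. So $\sigma$ preserves $g$ in expectation, and $\ell_t(x^\sigma_s)=\mathbb E\,c(s_t,a_t)$.

Suppose next that $s$ is recurrent under $\sigma$ and $c(s,\sigma(s))>0$. Again $\sigma(s)\ne\sigma^\circ(s)$. Let $q_t$ be the probability of being at $s$ after $t$ steps from $s$. As the chain is finite, there is an $\eta>0$ with $\sum_{t\le T}q_t\ge\eta(T+1)$ for all $T$. Summation by parts gives
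$$\sum_{t\le T}d_tq_t\ge\eta\sum_{t\le T}d_t\to\infty.$$
Thus $U(x^\sigma_s)=-\infty$, another contradiction.

So $c(s,\sigma(s))$ vanishes at recurrent states. The expected number of visits to transient states is finite, so $\sum_t\ell_t(x^\sigma_s)<\infty$ for all $s$. This proves (A2) and the last claim. ∎

*Proof of Theorem 8.* Apply Theorem 13 to $U$. It gives $\pi$ and $\sigma$ satisfying part 1, with $U(\pi_h)$ finite for all $h$ and
$$\lim_T\Delta_T(h,a)=U(\pi_{h,a})-U(\pi_h)\le0.$$
So $\pi$ is an equilibrium. Summing (2) for $\pi_h$ and for a competing plan gives
$$\operatorname{Reg}_T(h)\le4\|b\|_\infty+\sum_{t<T}\ell_t(\pi_h).$$
Every $U(x^\sigma_s)$ is finite, so the last claim of Lemma 10 gives part 2. Since $\sum_td_t\ell_t(\pi_h)<\infty$ and $1/d_t\uparrow\infty$, Kronecker's lemma gives part 3. ∎

*Proof of Theorem 7.* Clearly $1\Rightarrow2$, and $2\Rightarrow3$ is Proposition 6(1). For $3\Rightarrow1$, use Theorem 8 if $d$ is heavy-tailed and Corollary 14 if it is summable. ∎

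For summable discounting, randomisation removes the need for memory [BHWZ23]. This is false for every heavy-tailed function.

**Theorem 11 (No Stationary Equilibrium).** *If $d$ is heavy-tailed, then some finite MDP has no stationary equilibrium, even a randomised one.*

In the construction, an equilibrium would require that no self ever quits and that the value of continuing is moderate. But if a stationary policy never quits, that value is either small or infinite.

*Proof.* A *stream* is a finitely supported real sequence $w=(w_i)_{i\ge3}$. For $j\in\{0,1,2\}$, write $\langle w\rangle_j:=\sum_id_{i-j}w_i$. By Lemma 15 in the appendix, these three numbers and $\sum_iw_i$ can be prescribed freely. Choose $w^1$ as in the table below, put $C:=\|w^1\|_1+1$, and then choose the other streams. Blank entries are arbitrary.

| | $\langle w\rangle_0$ | $\langle w\rangle_1$ | $\langle w\rangle_2$ | $\sum_iw_i$ |
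|---|---|---|---|---|
| $w^1$ | $0$ | | | $1$ |
| $w^2$ | $5C$ | $2C$ | | $0$ |
| $w^3$ | $C$ | $C$ | | $0$ |
| $w^4$ | $7C$ | $-3C$ | $5C$ | $0$ |

Choose $L$ so that all four streams are supported in $\{3,\dots,L-1\}$. Since $\sum_nd_{nL}=\infty$, we can choose $\epsilon\in(0,1)$ with
$$\epsilon\sum_{m=2}^4\|w^m\|_1\le1,\qquad\sum_{n\ge1}(1-\epsilon)^{n-1}d_{nL}>6C.\tag{3}$$

**The MDP.** Time runs in rounds with positions $0,\dots,L-1$. There are four decision states, each with a marked action and one alternative.

- Every round starts at $s^1$. The marked action is *work* and the alternative is *idle*.
- After work, with probability $\epsilon$ the agent reaches $s^2$ at position 1. The marked action there is *quit*.
- After idle, with probability $\epsilon$ it reaches $s^3$ at position 1. The marked action there is *delegate*.
- After delegate, it reaches $s^4$ at position 2. The marked action there is *quit*.

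Actions have no effect at other states, which record the position and the events of the current round. Rewards are zero at positions $0,1,2$. At position $i\ge3$ the reward is the sum of $w^m_i$ over those $s^m$ whose marked action was taken in this round. If the agent has quit, it enters an absorbing state with reward zero at the end of the round. Otherwise it returns to $s^1$.

**The value of returning.** Suppose a stationary equilibrium takes the marked action at $s^m$ with probability $p_m$. The probability of quitting in a round is
$$q=\epsilon\,[p_1p_2+(1-p_1)p_3p_4]\le\epsilon.$$
The expected stream $\bar w$ of a round satisfies $\sum_i\bar w_i=p_1$ and, by (3), $\|\bar w\|_1\le C$. Define
$$O_j:=\sum_{n\ge1}(1-q)^{n-1}\sum_id_{nL+i-j}\bar w_i,\qquad O:=\sum_{n\ge1}(1-q)^{n-1}d_{nL}\,p_1\in[0,\infty].$$
Then $O_j$ is the value of returning to $s^1$, as seen from position $j$. Since $|d_{nL+i-j}-d_{nL}|\le d_{nL}-d_{(n+1)L}$, we have
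$$O-C\le O_j\le O+C.\tag{4}$$

**Incentives.** Let $G_m$ be the limiting advantage of the marked action at $s^m$ over its alternative. Equilibrium requires $G_m\ge0$ if $p_m>0$, and $G_m\le0$ if $p_m<1$. We have $G_2=2C-O_1$ and $G_4=5C-O_2$. By (4),
$$p_2>0\Rightarrow O\le3C,\qquad p_4>0\Rightarrow O\le6C,\qquad p_4<1\Rightarrow O\ge4C.\tag{5}$$
The other two advantages are
$$G_3=C-p_4(3C+O_1),\qquad G_1=\epsilon p_2(5C-O_0)-\epsilon p_3\,[C+p_4(7C-O_0)].$$
If $O=\infty$, then $p_2=p_4=0$ and the terms containing $O_j$ are absent. By (4) and (5),
$$p_2>0=p_3\ \Rightarrow\ G_1>0,\qquad p_3>0=p_2\ \Rightarrow\ G_1<0.\tag{6}$$

**Contradiction.** Suppose $p_3>0$. If $p_4=1$, then $G_3\le-C$, so we must have $p_4<1$. By (5), $O\ge4C$ and $p_2=0$. But then (6) gives $p_1=0$ and hence $O=0$, a contradiction.

Therefore $p_3=0$. This requires $G_3\le0$, so $p_4>0$ and $O\le6C$. If $p_2>0$, then (6) gives $p_1=1$, and (3) gives $O>6C$. So $p_2=0$ as well, and $q=0$. Now $O\le6C$ forces $p_1=0$, because $\sum_nd_{nL}=\infty$. Thus $O=0$ and $G_2\ge C>0$, which contradicts $p_2=0$. ∎

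For the hyperbola, the obstruction disappears if any positive error is allowed. The proof is in the appendix.

**Proposition 12.** *Under hyperbolic discounting, every finite MDP has a stationary randomised $\epsilon$-equilibrium for every $\epsilon>0$.*

## 5 Game Theoretic Approach

In this section the environment is arbitrary. The self at state $s$ ranks the plans at $s$ by a utility $U$, which need not be a discounted sum.

**Theorem 13 (Existence for Semicontinuous Utilities).** *Let $U$ be upper semicontinuous and anchored. Then there are a deterministic policy $\pi$ and a $\sigma\in\mathcal A^{\mathcal S}$ such that, for all histories $h$, actions $a$ and initial states $s$,*
$$U(\pi_h)>-\infty,\qquad U(\pi_{h,a})\le U(\pi_h),\qquad\pi_s=x^\sigma_s.$$

A real-valued utility is always anchored. This gives a result for the age-dependent discount matrices of [LH11], in which the self at time $k$ uses weights $d^k_{k+t}\ge0$ in place of $d_t$.

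**Corollary 14.** *Take any environment and any discount matrix. If $\sum_td^k_{k+t}\,(1-R_t(x))<\infty$ for every $k$ and every plan $x$ starting at time $k$, then there is a deterministic equilibrium.*

*Proof.* Take histories as states and let $U$ be minus the given sum. It is real-valued and upper semicontinuous, so Theorem 13 applies. ∎

The corollary includes all summable matrices. It shows that finite discounted shortfalls guarantee an equilibrium, whereas finite discounted rewards do not (Proposition 6(3)).

The proof of Theorem 13 discards a plan when some self on it has a deviation that is strictly better under every surviving continuation. The difficulty is to show that something survives. A worst continuation need not exist, so some constraints are strict inequalities, and these can be lost in a limit. We handle this by recording, at each state, the action that *first* imposed the current constraint. The policy made of these actions satisfies the strict constraints too.

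*Proof of Theorem 13.* A *ray* is a non-empty, upward closed subset of $[-\infty,\infty)$. Rays are totally ordered by inclusion. For rays $I,I'$ and $v\in[-\infty,\infty)$,
$$I\supsetneq I'\ \text{ and }\ v\ge\inf I'\quad\Longrightarrow\quad v\in I,\tag{7}$$
because any element of $I\setminus I'$ is at most $\inf I'$.

We define sets of plans $Y_\xi$ by recursion on ordinals. Let $Y_0$ consist of the plans all of whose subplans have finite utility. Given $Y_\xi$, let $Y_\xi(s,a)$ consist of the plans at $s$ that begin with $a$ and whose immediate subplans lie in $Y_\xi$. Put
$$I_\xi(s,a):=\{v:v\ge U(y)\text{ for some }y\in Y_\xi(s,a)\},\qquad I_\xi(s):=\bigcap_aI_\xi(s,a).$$
For $\xi>0$, let $Y_\xi$ consist of the plans in $Y_0$ for which every subplan $x'$, at state $s'$ say, satisfies $U(x')\in I_\zeta(s')$ for all $\zeta<\xi$.

All these sets decrease with $\xi$, and each $Y_\xi$ is closed under taking subplans. By (A1),
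$$I_\xi(s)\subseteq I_0(s)\subseteq I_0(s,\sigma^\circ(s))\subseteq\mathbb R.\tag{8}$$
Call $Y_\xi$ *full* if it contains a plan at every state. Applying (A2) to $\sigma^\circ$ shows that $Y_0$ is full.

**Step 1: choosing actions.** At each state $s$, fix an order on the actions that starts with $\sigma^\circ(s)$. Suppose $Y_\zeta$ is full. Let $\rho$ be the least ordinal with $I_\rho(s)=I_\zeta(s)$, and let $\sigma_\zeta(s)$ be the first action $a$ with $I_\rho(s,a)=I_\rho(s)$. Such an action exists because a finite family of rays has a smallest member. This choice has three properties.

- **(P1)** If $\theta\le\zeta$ and $I_\theta(s)=I_\zeta(s)$, then $\sigma_\theta(s)=\sigma_\zeta(s)$. Both are defined from the same $\rho$.
- **(P2)** Every $y\in Y_\zeta(s,\sigma_\zeta(s))$ has $U(y)\in I_\zeta(s)$. Indeed $y\in Y_\rho(s,\sigma_\zeta(s))$, so $U(y)\in I_\rho(s,\sigma_\zeta(s))=I_\zeta(s)$.
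- **(P3)** If $I_\zeta(s)=\mathbb R$, then $\sigma_\zeta(s)=\sigma^\circ(s)$. In this case all inclusions in (8) are equalities.

**Step 2: weak constraints.** We claim that if $Y_\zeta$ is full, then
$$U(x^{\sigma_\zeta}_s)\ge\inf I_\zeta(s)\quad\text{for all }s.\tag{9}$$
By (P2) and (8), the utility of any $y\in Y_\zeta(s,\sigma_\zeta(s))$ is finite and lies in $I_\theta(s)$ for every $\theta\le\zeta$. Hence $y\in Y_\zeta$. By induction on $n\ge1$, following $\sigma_\zeta$ from $s$ for $n$ steps and then switching to plans in $Y_\zeta$ gives a member of $Y_\zeta(s,\sigma_\zeta(s))$. These plans have utility in $I_\zeta(s)$ and converge to $x^{\sigma_\zeta}_s$. Upper semicontinuity gives (9).

**Step 3: every $Y_\xi$ is full.** Let $\xi>0$ and suppose $Y_\zeta$ is full for all $\zeta<\xi$. By compactness of $\mathcal A^{\mathcal S}$, we can choose
$$\sigma\in\bigcap_{\theta<\xi}\overline{\{\sigma_\zeta:\theta\le\zeta<\xi\}}.$$
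We show that $x^\sigma_s\in Y_\xi$ for all $s$.

For $\theta<\xi$, the set of $\sigma'$ with $U(x^{\sigma'}_s)\ge\inf I_\theta(s)$ is closed. By (9), it contains $\sigma_\zeta$ whenever $\theta\le\zeta<\xi$. Therefore
$$U(x^\sigma_s)\ge\inf I_\theta(s)\quad\text{for all }s\text{ and all }\theta<\xi.\tag{10}$$

If $\sigma(s)\ne\sigma^\circ(s)$, then $\sigma_\theta(s)\ne\sigma^\circ(s)$ for some $\theta<\xi$. By (P3), $I_\theta(s)$ is then a proper subray of $\mathbb R$, so $U(x^\sigma_s)$ is finite by (10). By (A2), $U(x^\sigma_s)$ is finite for every $s$. Each subplan of $x^\sigma_s$ has the form $x^\sigma_{s'}$, so all these plans lie in $Y_0$.

It remains to prove, by induction on $\theta<\xi$, that $U(x^\sigma_s)\in I_\theta(s)$ for all $s$. The induction hypothesis says that every $x^\sigma_s$ lies in $Y_\theta$. Fix $s$ and consider two cases.

- Suppose $I_\zeta(s)\subsetneq I_\theta(s)$ for some $\theta<\zeta<\xi$. Then (10) for $\zeta$, together with (7), gives $U(x^\sigma_s)\in I_\theta(s)$.
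- Otherwise (P1) gives $\sigma_\zeta(s)=\sigma_\theta(s)$ for all $\theta\le\zeta<\xi$, so $\sigma(s)=\sigma_\theta(s)$. Then $x^\sigma_s\in Y_\theta(s,\sigma_\theta(s))$, and (P2) gives $U(x^\sigma_s)\in I_\theta(s)$.

This completes both inductions.

**Step 4: building the policy.** The sets $Y_\xi$ decrease, so $Y_{\xi+1}=Y_\xi$ for some $\xi>0$. Let $\sigma$ be given by Step 3 for this $\xi$. Every $x\in Y_\xi$ at a state $s$ has $U(x)\in I_\xi(s)$. So for each action $a$ we can choose $y(x,a)\in Y_\xi(s,a)$ with $U(y(x,a))\le U(x)$. When $a$ is the first action of $x$, we take $y(x,a)=x$.

Now attach a plan in $Y_\xi$ to every history. An initial state $s$ carries $x^\sigma_s$. If $h$ carries $x$, then $has'$ carries the immediate subplan of $y(x,a)$ at $s'$. Let $\pi(h)$ be the first action of the plan carried by $h$. If $h$ carries $x$, then $\pi_h=x$ and $\pi_{h,a}=y(x,a)$. All three conclusions follow. ∎

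## 6 Discussion

**Summary.** For non-increasing, non-constant discounting in finite MDPs, equilibria are guaranteed exactly when the weights tend to zero. Within that class, summability decides what kind of equilibrium is guaranteed. Summable weights give a stationary randomised equilibrium but may force linear regret. Heavy-tailed weights give an equilibrium with bounded regret but may rule out stationary ones. Replacing $1/(1+\kappa t)$ by $(1+\kappa t)^{-\alpha}$ with $\alpha$ slightly above $1$ therefore reverses both conclusions.

**Assumptions.**

1. Theorem 8 concerns some equilibrium. Others can have linear regret, as the personal rule example shows. We do not explain how the selves come to select a good one.
2. The state must be finite and observed in Theorems 7 and 8. By Proposition 6, neither requirement can simply be dropped.
3. The constant discount function is excluded from Theorem 7. It is time-consistent and belongs to the classical theory of undiscounted MDPs [Bla62].

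**Open questions.** The proof of Theorem 13 gives no algorithm and no bound on the memory used after deviations. We do not know whether finite memory always suffices under hyperbolic discounting. Nor do we know which age-dependent discount matrices guarantee an equilibrium in every finite MDP.

## A Technical Proofs

**Lemma 15.** *If $d$ is heavy-tailed, then the map $w\mapsto(\langle w\rangle_0,\langle w\rangle_1,\langle w\rangle_2,\sum_iw_i)$ from streams to $\mathbb R^4$ is onto.*

*Proof.* Otherwise there is a non-trivial relation $\lambda_0d_i+\lambda_1d_{i-1}+\lambda_2d_{i-2}+\lambda=0$ for all $i\ge3$. Letting $i\to\infty$ gives $\lambda=0$. So $d$ satisfies a non-trivial homogeneous linear recurrence with constant coefficients. Any solution of such a recurrence that tends to zero does so exponentially fast. This contradicts $\sum d_t=\infty$. ∎

*Proof of Proposition 12.* Fix $\delta\in(0,1/|\mathcal A|)$, and let $p$ be the least positive transition probability. We describe a general step and then apply it twice.

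**General step.** Suppose each state has a non-empty set of *permitted* actions. Consider the stationary policies that give each permitted action probability at least $\delta$ and the other actions probability zero. The distribution at some states may be held fixed.

These policies all have the same recurrent classes, so their average reward $g_\pi$ is continuous in $\pi$. Choose one state in each recurrent class, and let $\tau$ be the time at which a chosen state is first hit. Then $\mathbb E\tau\le B:=|\mathcal S|(\delta p)^{-|\mathcal S|}$. The function
$$b_\pi(s):=\mathbb E\sum_{t<\tau}[r(s_t,a_t)-g_\pi(s_t)]$$
is bounded by $B$. It solves the Poisson equation $r_\pi-g_\pi=b_\pi-P_\pi b_\pi$, where $r_\pi$ and $P_\pi$ are the rewards and transitions under $\pi$.

Assume that $P_ag_\pi(s)=g_\pi(s)$ for all these policies and all permitted $a$. For such an action, the Poisson equation bounds
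$$\Sigma_T:=\sum_{t\le T}[R_t(\pi_{s,a})-g_\pi(s)]$$
in absolute value by $\min\{T+1,2B+1\}$. Hence
$$Q_\pi(s,a):=\sum_td_t\,[R_t(\pi_{s,a})-g_\pi(s)]=\sum_T(d_T-d_{T+1})\Sigma_T$$
is continuous in $\pi$, and $|Q_\pi(s,a)|\le\sum_{t\le2B+1}d_t=O(\log(1/\delta))$.

By Kakutani's theorem, one of these policies gives probability exactly $\delta$ to every permitted action that fails to maximise $Q_\pi(s,\cdot)$, at every state not held fixed. At those states, deviating to a permitted action gains $O(\delta\log(1/\delta))$.

**Closed sets.** Let $K$ be a minimal non-empty set of states that is closed under all actions. Permit every action in $K$. The chain on $K$ is then irreducible, so $g_\pi$ is constant there and the general step applies. Hold the resulting policy fixed on each such $K$, and call its average reward $g_K$.

**Remaining states.** Consider the auxiliary problem that pays $1+g_K$ on entering $K$, and nothing if no such set is entered. Its optimal value $m$ is positive everywhere and satisfies $P_am\le m$. Permit the actions that attain equality.

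An optimal stationary policy for this problem uses only permitted actions. From every state it enters some $K$ with positive probability. So every policy considered in the general step enters some $K$ almost surely. Since $m(s_t)$ is a martingale, each of them has $g_\pi=m-1$, and the general step applies again.

Finally, a deviation to an action that is not permitted strictly lowers the average reward, so $\Delta_T\to-\infty$. Taking $\delta$ small enough completes the proof. ∎

## B Table of Notation

| Symbol | Description |
|---|---|
| $d_t$ | Weight on a reward at delay $t$ |
| $\pi_h$, $\pi_{h,a}$ | Continuation of $\pi$ after $h$, without and with a deviation to $a$ |
| $\sigma$, $x^\sigma_s$ | Stationary deterministic policy and its plan at $s$ |
| $R_t(x)$ | Expected reward of plan $x$ at delay $t$ |
| $\Delta_T(h,a)$ | Discounted gain from a deviation, up to delay $T$ |
| $g$, $b$, $c$ | Optimal average reward, potential and action gap in (1) |
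| $\ell_t(x)$ | Loss of plan $x$ at delay $t$ |
| $U$, $\sigma^\circ$ | Utility of a plan, and the policy that anchors it |
| $Y_\xi$ | Plans surviving to stage $\xi$ |
| $I_\xi(s)$ | Utilities that can be enforced at $s$ using continuations in $Y_\xi$ |
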